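# Equivalence of Bayesian Networks with Hidden Variables Depends on the Plausibility Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian networks on finite-valued variables whose tables take values in a totally ordered plausibility calculus and are combined by the chain rule. Without hidden variables, equivalence of two networks does not depend on the calculus. With hidden variables, we show that it reveals the arithmetic of the calculus. One fixed network represents every measure if and only if addition is max. A second does so if and only if addition is max and multiplication is min. For each $N\ge1$, a third does so for ranks capped at $M$ if and only if $M\le N$. The finite scales of min-based possibility theory also give infinitely many different notions of equivalence. Finally, equivalence in such a calculus guarantees probabilistic equivalence exactly when its addition is not max.

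## 1 INTRODUCTION

Since Pearl [1988], the dag of a Bayesian network has been viewed as a qualitative object, whose meaning does not depend on the numbers attached to it. Halpern [2000, 2001] supported this view with a theorem: d-separation is sound, and under a richness condition complete, for algebraic conditional plausibility measures. These include probability measures, ranking functions [Spohn 1988] and possibility measures.

When some variables are hidden, a dag says more about the observed variables than which of them are independent [Pearl 1995; Evans 2016]. What it says is captured by the set of measures that it can represent. So we ask: "Do the same dags say the same things, whichever representation of uncertainty is used?"

Earlier work has approached this question from two sides. The laws of conditional independence differ between calculi [Studený 1995; Hannula 2023], but these differences do not affect equivalence of fully observed dags (Proposition 2.4). For hidden variables, Fraser [2020] showed how to decide which supports a dag can produce. Khanna et al. [2023] found that comparing supports subsumes their other tests for probabilistic inequivalence. Ansanelli, Wolfe, and Spekkens [2025] classified the networks on three observed variables, and partly those on four. In our terms, these papers use the two-valued calculus to study probability.

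Here we compare totally ordered calculi in general (Definition 2.1), with finite ranges and with tables combined by the chain rule. Call a network *universal* if it represents every measure on its observed variables. The main results are these.

1. One network is universal exactly when $\oplus$ is max (Theorem 4.1). These are also exactly the calculi in which equivalence fails to imply probabilistic equivalence (Corollary 4.2).
2. Another is universal exactly when $\oplus$ is max and $\otimes$ is min (Theorem 4.5). Thus the two standard forms of possibility theory disagree about equivalence.
3. For every $N\ge1$, some network is universal for ranks capped at $M$ exactly when $M\le N$ (Theorem 5.1).
4. For every $k\ge 2$, some network is equivalent to a fully observed dag in min-based possibility theory with at most $k$ degrees, but not with $6\cdot16^k+2$ or more (Theorem 5.4).

Section 2 defines calculi and proves the implications that hold between them. Section 3 introduces one family of networks and relates representability in it to counting *collisions*. Sections 4 and 5 do the counting, and Section 6 concludes.

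## 2 CALCULI AND NETWORKS

**Definition 2.1:** A *calculus* is a commutative semiring $(K,\oplus,\otimes,\bot,\top)$, with $\bot\ne\top$, that satisfies:

K1. The relation "$d\le e$ iff $d\oplus c=e$ for some $c$" is a total order.

K2. If $d,e\ne\bot$, then $d\otimes e\neq\bot$.

K3. If $d=d_1\oplus\dots\oplus d_m\ne\bot$, there are $e_1,\dots,e_m$ with sum $\top$ such that $d_i=e_i\otimes d$. ∎

K3 says that conditioning is possible. Both operations are monotone, and $\bot$ is the least element. The elements $d\le\top$ are the *plausibility values*. A *measure* on a finite set is a $K$-valued function with sum $\top$.

A calculus is *qualitative* if $\top\oplus\top=\top$, which by K1 holds iff $\oplus$ is max. Otherwise it is *quantitative*. A qualitative calculus is *ordinal* if every plausibility value is *idempotent*, that is, $d\otimes d=d$. This holds iff $\otimes$ is min on plausibility values. We use the following examples.

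| Calculus | Elements | $\oplus$ | $\otimes$ |
|---|---|---|---|
| Pr | $[0,\infty)$ | $+$ | $\times$ |
| Prod | $[0,1]$ | max | $\times$ |
| Min | $[0,1]$ | max | min |
| $L_k$ | a chain of $k\ge2$ elements | max | min |
| Rank | $\mathbb N\cup\{\infty\}$ | min | $+$ |
| $R_N$ | $\{0,\dots,N,\infty\}$ | min | $+$, with finite sums capped at $N$ |

For ranks, the order of K1 reverses the numerical order. The calculus $L_2=R_0$ is that of supports, and $R_1=L_3$.

**Definition 2.2:** A *network* is a finite dag, some of whose roots are *hidden*; the other nodes are *observed*. Give each node a finite range. A *table* for a node gives a measure on its range for each setting of its parents. The network *represents* a measure $\mu$ on the observed variables if, for some finite ranges of the hidden nodes and some tables,

$$\mu(\mathbf x_{\rm obs})=\bigoplus_{\mathbf x_{\rm hid}}\ \bigotimes_{v}\ \mathrm{table}_v(x_v\mid \mathbf x_{\mathrm{Par}(v)}).\tag{1}$$

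For networks with the same observed nodes, $G\sqsubseteq_K H$ means that, for all finite observed ranges, $H$ represents every $K$-measure that $G$ does. They are *$K$-equivalent* if this holds in both directions. ∎

For Pr, Prod and Rank, factoring as in (1) agrees with Halpern's notion of compatibility. When $\otimes$ does not cancel, factoring can be more liberal. It is the usual semantics of min-based possibilistic networks [Benferhat et al. 2002], and we use it throughout. By K3, a complete dag is universal.

**Proposition 2.3:** *In each of the following cases, $G\sqsubseteq_K H$ implies $G\sqsubseteq_{K'}H$:*

(a) *$K$ is quantitative and $K'=\mathrm{Pr}$;*

(b) *$(K,K')$ is $(\mathrm{Pr},\mathrm{Prod})$ or $(\mathrm{Prod},\mathrm{Min})$;*

(c) *$(K,K')$ is $(\mathrm{Min},L_k)$, $(L_{k+1},L_k)$, $(\mathrm{Rank},R_N)$ or $(R_{N+1},R_N)$, or $K'=L_2$.*

**Proof:** In (c), there is a homomorphism $K\to K'$ under which every $K'$-measure is the image of a $K$-measure. It is a monotone surjection of chains, capping, or taking supports. Lift the tables of $G$, represent the resulting measure in $H$, and map the tables back.

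For (a), K3 applied to $(\top,\dots,\top)$ shows that nonempty sums of $\top$ are invertible. This gives a monotone homomorphism $q\mapsto\bar q$ from the nonnegative rationals to $K$. It is injective: otherwise $\bar q=\top$ for some $q>1$, and taking powers gives $\bar2=\top$. For $d$ bounded by some $\bar q$, let $\mathrm{st}(d)=\inf\{q:d\le\bar q\}$. Since the order is total and the operations are monotone, st is a homomorphism, and $\mathrm{st}(\bar q)=q$. The lifting argument now shows that $H$ represents every probability measure that $G$ represents with rational tables.

By Carathéodory's theorem, applied to one hidden root at a time, no hidden node needs more values than there are observed configurations [Rosset, Gisin, and Wolfe 2018]. So the probability measures represented by $H$ form a compact set, and (a) follows.

For (b), let Prod-tables for $G$ represent $\pi$. Raise their entries to the power $m$ and normalize them as probability tables. The resulting measures satisfy $P_m^{1/m}\to\pi$. Represent $P_m$ in $H$ by tables $S_m$ with fixed hidden ranges. Any limit point of the tables $S_m^{1/m}$ represents $\pi$ in Prod. (This is the usual order-of-magnitude limit; see [Darwiche and Goldszmidt 1994].)

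Finally, let Min-tables for $G$, with nonzero entries $1=\lambda_0>\dots>\lambda_l$, represent $\pi$. Let $M$ bound the number of nodes in $G$ and in $H$. Put $\rho_0=0$ and $\rho_i=(2M^2)^i$ for $i\ge1$. Replace $\lambda_i$ by $e^{-\rho_i}$ to obtain a Prod-measure $\pi'$, and represent $\pi'$ in $H$. Replace each entry $a$ of these tables by the largest $\lambda_i$ with $a\ge e^{-M\rho_i}$, or by $0$ if there is none. The new tables represent a Min-measure $\pi''$. At every configuration,

$$\pi\ge\lambda_i\Rightarrow\pi'\ge e^{-M\rho_i}\Rightarrow\pi''\ge\lambda_i\Rightarrow\pi'\ge e^{-M^2\rho_i}\Rightarrow\pi\ge\lambda_i.$$

Hence $\pi''=\pi$. ∎

The fully observed case follows from known results. We record it for contrast.

**Proposition 2.4:** *If $G$ and $H$ have no hidden nodes, then in every calculus, $G\sqsubseteq_K H$ iff every d-separation of $H$ holds in $G$.*

**Proof:** If the condition holds, $G$ can be turned into $H$ by adding edges and reversing covered edges [Chickering 2002]. Both steps preserve representability, the second by K3. If it fails, $G$ produces a support that $H$ cannot [Khanna et al. 2023, Lemma 57], and Proposition 2.3(c) applies. ∎

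## 3 COLLISIONS

In the networks below, a source sends a message to observers, who must act as though they had seen the source. Each observer sees most of the hidden variables, but not all.

**Definition 3.1:** Let $w\ge2$ and $1\le s<t$. The network $H=H(n,r,w,s,t)$ has three kinds of observed node.

- The *source* $A$ has a hidden parent $U_F$, called a *switch*, for each $s$-element set $F\subseteq\{1,\dots,t\}$.
- There are $n$ *chains*, each of $r$ *relays*. The parents of a relay are $A$, the earlier relays of its chain, and $w$ hidden *coins* of its own.
- There are $t$ *layers* of *observers*. Layer $i$ has one observer for each way of choosing one coin from every relay. Its parents are all relays, all observers in earlier layers, the switches $U_F$ with $i\in F$, and all coins that were not chosen.

The fully observed dag $\bar H$ is obtained by deleting the hidden nodes, making $A$ a parent of every observer, and joining every two observers in the same layer according to a linear order. ∎

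We always have $H\sqsubseteq_K\bar H$. Indeed, summing out observers, switches and coins leaves a measure that factors along the chains, and K3 supplies tables for the observers. If $n=1$, then $\bar H$ is complete.

Values of $A$ are written $x,y$. A *history* is a setting of all relays. A *past* of a relay is a setting of the earlier relays in its chain. Settings of switches and coins are always taken to have weight other than $\bot$.

Fix a relay and a past. The measures on its coins, together with its table at that past, form a *protocol*. Summing over the coins gives, for each $x$, a measure $\pi_x$ on the relay's range; the protocol *realizes* these measures. Protocols for different pasts can be chosen separately, by making each coin a tuple of independent components.

**Definition 3.2:** Say that $x$ *can output* $b$ at the coin vector $g$ if the corresponding table entry is not $\bot$. Two coin vectors are *close* if they differ in at most one coin. Distinct $x,y$ *collide at $b$* if $x$ can output $b$ at some $g$ and $y$ can output $b$ at some $g'$ close to $g$. They *collide along* a history, or a past, if they collide at each of its values in the protocol for the preceding past. Let $\mathrm{Col}(x,y)$ be the set of histories along which they collide. ∎

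Note that $\mathrm{Col}(x,y)$ is a Cartesian product, with one factor for each chain.

We first show that collisions obstruct representation. A *test measure* is one in which all observers of layer $i$ take a value $\zeta_i(x,h)$ determined by the source value and the history. Given tables for $H$, call distinct $x,y$ *$F$-adjacent* if $A$ can take these values under switch settings that agree outside $U_F$. Call them *adjacent* if this holds for some $F$. Changing one switch at a time shows that the adjacency graph on the values with $\mu(x)\ne\bot$ is connected.

**Lemma 3.3:** *Suppose that $H$ represents a test measure, $x$ and $y$ are $F$-adjacent, and $h\in\mathrm{Col}(x,y)$. If $i$ is the first layer with $\zeta_i(x,h)\ne\zeta_i(y,h)$, then $i\in F$.*

**Proof:** Call a setting of all nodes a *run* if none of its table entries is $\bot$. The observed part of a run lies in the support of the measure. By hypothesis there are runs with $(x,h)$ and $(y,h)$ that agree on all switches but $U_F$, and on all but at most one coin of each relay. If $i\notin F$, some observer in layer $i$ has the same parent values in both runs. It can therefore take the value $\zeta_i(y,h)$ in the first. Completing this setting gives a run outside the support, a contradiction. ∎

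An important case is the *indexed test*. Here there is one layer for each history, and layer $h$ shows $x$ if the history is $h$ and a blank otherwise. For an indexed test, Lemma 3.3 gives

$$|\mathrm{Col}(x,y)|\le s\quad\text{whenever $x$ and $y$ are adjacent.}\tag{2}$$

Conversely, in a qualitative calculus, having few collisions is enough. The switches can arrange that each observer hesitates between at most two neighboring nodes of a tree. This is in the spirit of approximate agreement in distributed computing [Dolev et al. 1986].

**Lemma 3.4:** *Let $K$ be qualitative, let $D,f\ge1$, and let tables for $\bar H$ represent $\mu$. Suppose that there are protocols realizing the relay tables, and a rooted tree of depth at most $D$ on the range of $A$, such that*

- *$\mu(x)$ does not increase from parent to child, and*
- *$|\mathrm{Col}(x,y)|\le f$ for every edge $xy$.*

*If $s\ge2D(f+1)-1$, and either $D=1$ or $K$ is ordinal, then $H$ represents $\mu$.*

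**Proof:** Write $\mu(x,h,z)=\mu(x)\otimes\pi(h\mid x)\otimes e(z\mid x,h)$, where $z$ is a setting of all observers. Choose $z(x,h)$ with $e(z(x,h)\mid x,h)=\top$. For a world $p=(x,h,z)$, define

$$\nu(p)=\mu(x)\otimes e(z\mid x,h),\qquad Z_p(h')=\begin{cases}z&\text{if }h'=h,\\ z(x,h')&\text{otherwise.}\end{cases}$$

The switches will select a world $p$ with plausibility $\nu(p)$. The source outputs the first coordinate of $p$, the relays follow their protocols to produce some history $h'$, and the observers output $Z_p(h')$.

This represents $\mu$. Selecting $p=(x,h,z)$ contributes exactly $\mu(x,h,z)$ to that world. Any other selection contributes to it only if $z=z(x,h)$, and then contributes at most $\mu(x)\otimes\pi(h\mid x)=\mu(x,h,z)$.

*A tree of worlds.* Let $x_0$ be the root, so that $\mu(x_0)=\top$. Fix a history $h_0$ and put $p_x=(x,h_0,z(x,h_0))$. Take $p_{x_0}$ as the root. The parent of any other world $(x,h,z)$ is $p_y$, where $y$ is the parent of $x$, or $y=x_0$ if $x=x_0$. This tree has depth at most $D$, and $\nu$ does not increase from parent to child.

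For such an edge $p\,p_y$, mark the first layer, if any, on which $Z_p(h')$ and $Z_{p_y}(h')$ differ. Do this for every $h'\in\mathrm{Col}(x,y)$ if $x\neq y$. If $x=y$, do it for $h'=h$, the only history at which they can differ. Let $J(p)$ consist of the layers marked on the path from the root to $p$. Then $|J(p)|\le Df$. If $D=1$, enlarge $J(p)$ to have exactly $f$ elements for each $p$ other than the root.

*Selection.* Each switch takes worlds as values. The root is always *on*. A world $p$ of depth $m\ge1$ is *on* if it has a *witness*: a set of layers $S\supseteq J(p)$, with $|S|\le Df+D-m$, such that every $U_F$ with $F\supseteq S$ has its value in the subtree of $p$.

Suppose that two switch settings agree on all $U_F$ with $i\in F$, that $p$ is on in the first, and that $q$ is on in the second. Then $p$ and $q$ are comparable. For if they have witnesses $S$ and $S'$, some $F$ contains $S\cup S'\cup\{i\}$, and $U_F$ lies in both subtrees. Moreover, the parent of $p$ is on in the second setting, since it is the root or has the witness $S\cup\{i\}$. If $i\in J(p)$, then $p$ itself is on in both.

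Taking the two settings equal shows that the worlds that are on form a path from the root. Select the last of them. We have shown:

(∗) If two settings that agree on the switches seen by layer $i$ select different worlds, these are some $p$ and its parent, and $i\notin J(p)$.

*Weights.* Setting every switch to $p$ selects $p$. If $K$ is ordinal, let every switch give $p$ the weight $\nu(p)$. Selecting a world $p$ other than the root requires some switch to lie in its subtree, so has weight at most $\nu(p)$. If instead $D=1$, let one switch $U_F$ with $F\supseteq J(p)$ give $p$ the weight $\nu(p)$, and let all other weights be $\top$. That switch must equal $p$ for $p$ to be selected. In both cases every $p$ is selected with plausibility $\nu(p)$.

*Observers.* It remains to check that the intended output of an observer in layer $i$ is a function of its parents. Take two executions that agree on those parents but select different worlds. By (∗), these are $p$ and its parent, with $i\notin J(p)$. The executions have the same history and close coin vectors at every relay. So their source values are equal or collide along that history. They also agree on all earlier layers. If they differed on layer $i$, it would have been marked, contrary to $i\notin J(p)$. ∎

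Our protocols are all variants of the following *calling protocol*, defined for qualitative $K$. Let $T_x=\{b:\pi_x(b)=\top\}$. Each coin shows a *label* $(x,b)$. The first coin gives this label the weight $\pi_x(b)$, and the others give it $\top$. If all coins show $(x,b)$, then $x$ is *called* and outputs $b$. Otherwise $x$ outputs a *default* in $T_x$. This realizes every $\pi_x$.

A default may be *fixed*, or it may depend on the coins. Say that $y$ *dodges* if its default differs from the second coordinate of every label shown by at least $w-1$ coins. This can be arranged if $w=2$ and $|T_y|\ge3$, or if $w=3$ and $|T_y|\ge2$.

**Lemma 3.5:** *In a calling protocol, let $x$ have the fixed default $u_x$. If $y$ has the fixed default $u_y$, then $x$ and $y$ can collide only at $u_x$ and $u_y$. If $y$ dodges, they can collide only at $u_x$.*

**Proof:** If $x$ outputs $b\ne u_x$ at $g$, it is called. At any close vector, at least $w-1\ge1$ coins show $(x,b)$. So $y$ outputs its default there, and this is not $b$ if $y$ dodges. ∎

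## 4 DETECTING ADDITION AND MULTIPLICATION

The first test has fourteen observed and eight hidden variables.

**Theorem 4.1:** *$H(1,1,2,5,6)$ is universal for a calculus $K$ iff $K$ is qualitative. No network $H(1,1,w,s,t)$ is universal for a quantitative calculus.*

**Proof:** If $K$ is qualitative, use fixed defaults and a star centered at a most plausible value of $A$. By Lemma 3.5, we may apply Lemma 3.4 with $D=1$ and $f=2$.

By Proposition 2.3(a), it remains to consider probability. Take the indexed test in which $A$ is uniform on $q$ values and the relay is independent of $A$ and uniform on $t$ values. Suppose that it is represented. Fix all switches except $U_F$, let $Y$ be the set of values that $A$ can then take, and choose $i\notin F$. By Lemma 3.3, at each coin vector at most one member of $Y$ can output $i$. Averaging over the coins, as in the instrumental inequality [Pearl 1995], gives

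$$|Y|/t=\sum_{x\in Y}\pi_x(i)\le1.$$

Let $\mathsf H$ denote entropy, $U$ the tuple of switches, and $U_{-F}$ the switches other than $U_F$. We have shown that $\mathsf H(A\mid U_{-F})\le\log t$. Since the switches are independent, the chain rule gives $I(A;U)\le\sum_F I(A;U_F\mid U_{-F})$. Hence

$$\log q=I(A;U)+\mathsf H(A\mid U)\le\sum_F\mathsf H(A\mid U_{-F})\le\binom ts\log t.$$

This fails for large $q$. ∎

Together with Proposition 2.3(a), this identifies the calculi that can certify probabilistic equivalence.

**Corollary 4.2:** *$K$-equivalence implies probabilistic equivalence for all pairs of networks iff $K$ is quantitative.*

We turn to multiplication. With three coins, one of the two collisions in Lemma 3.5 can be avoided, provided that paying a cost several times is no worse than paying it once.

**Lemma 4.3:** *Let $K$ be qualitative and $w=3$. Given measures $\pi_x$ and a value $x_0$, there is a protocol realizing them such that, for each $x\ne x_0$, one of the following holds:*

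(a) *$x$ and $x_0$ collide at no more than one value;*

(b) *they collide only at two values $u,v$, where $\pi_x(u)<\top$, $\pi_{x_0}(v)<\top$, and the smaller of these two plausibilities is not idempotent.*

**Proof:** If $|T_{x_0}|\ge2$, let $x_0$ dodge and fix all other defaults. So assume that $T_{x_0}=\{u\}$. Choose $v_x\in T_x$, taking $v_x=u$ when possible. If $v_x\ne u$ and $\min(\pi_x(u),\pi_{x_0}(v_x))$ is idempotent, call $x$ *yielding* if $\pi_x(u)\ge\pi_{x_0}(v_x)$, and *firm* otherwise.

Call a label $(x,b)$ *heavy* if $\pi_x(b)$ is idempotent. Modify the calling protocol so that every coin gives a heavy label the weight $\pi_x(b)$. An uncalled $x$ outputs $v_x$, with two exceptions:

1. A yielding $x$ outputs $u$ if some coin shows a heavy label of weight at most $\pi_x(u)$.
2. The value $x_0$ outputs $v_y$ if at least two coins show $(y,u)$ with $y$ firm.

Calling $(x,b)$ still has weight $\pi_x(b)$. In exception 1, the coin vector has weight at most $\pi_x(u)$. In exception 2, the label is heavy, so the vector has weight at most $\pi_y(u)<\pi_{x_0}(v_y)$. Thus the protocol realizes the given measures.

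Suppose that $x$ outputs $b$ at $g$ and $x_0$ outputs $b$ at a close $g'$. Assume first that $b\ne v_x$. If $x$ is uncalled, then $b=u$ and $x$ is yielding. If $x$ is called, at least two coins of $g'$ show $(x,b)$. Then $x_0$ outputs $v_x$ if $b=u$ and $x$ is firm, and outputs $u$ otherwise. So again $b=u$ and $x$ is not firm. Hence all collisions lie in $\{u,v_x\}$, and a firm $x$ collides only at $v_x$.

Now let $x$ be yielding and $b=v_x$. Since $x_0$ outputs $v_x\ne u$, at least two coins of $g'$ show the same label, which is $(x_0,v_x)$ or $(y,u)$ with $y$ firm and $v_y=v_x$. This label is heavy, has weight at most $\pi_{x_0}(v_x)\le\pi_x(u)$, and does not name $x$. Some coin of $g$ shows it, so $x$ outputs $u$, a contradiction. Thus (a) holds if $x$ is firm or yielding, or if $v_x=u$. Otherwise (b) holds with $v=v_x$. ∎

Without idempotence, the second collision can be forced.

**Lemma 4.4:** *Let $K$ be qualitative and $d\otimes d<d$. Suppose that a protocol realizes $\pi_x(b)=d$ and $\pi_y(b')\le d$ for all $b'\ne b$. Then $x$ and $y$ collide at $b$.*

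**Proof:** There is a vector $g$ of weight at least $d$ at which $x$ can output $b$. Let $c_1,\dots,c_w$ be the weights of its coins. Suppose that there is no collision at $b$. At every vector close to $g$, the table for $y$ gives $\top$ to some $b'\ne b$, so that vector has weight at most $d$. Thus $g$ has weight exactly $d$, and so does the vector obtained by resetting coin $l$ to a value of weight $\top$. Hence $c_l\otimes d=d$ for every $l$. It follows that $d\otimes d=c_1\otimes\dots\otimes c_w\otimes d=d$, a contradiction. ∎

**Theorem 4.5:** *$H(1,1,3,3,6)$ is universal for a calculus $K$ iff $K$ is ordinal.*

**Proof:** If $K$ is ordinal, case (a) of Lemma 4.3 always holds. Take $x_0$ most plausible and apply Lemma 3.4 with $D=f=1$. Quantitative calculi are covered by Theorem 4.1. So let $K$ be qualitative, with a plausibility value $d$ such that $d\otimes d<d$.

Let the source and the relay range over $\{0,1,2\}$, with $\mu(x,x)=\top$ and $\mu(x,y)=d$ for $x\ne y$. Index the six layers by ordered pairs of distinct values. Layer $(x,y)$ shows 1 if the source is $x$ and the relay is $y$, and shows 0 otherwise.

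Suppose that this test measure is represented. By Lemma 4.4, $x$ and $y$ collide at both $x$ and $y$. By Lemma 3.3, if they are $F$-adjacent then $F$ contains $(x,y)$ and $(y,x)$. This cannot hold for every $F$, so $A$ is a function of the switches. Since $|F|=3$, each switch can exchange at most one pair of values. Partition the switches into blocks $P_0,P_1,P_2$ so that those in $P_z$ can exchange only the two values other than $z$. The event $A=z$ then does not depend on $P_z$.

The last step is the familiar obstruction for the triangle network (compare [Wolfe, Spekkens, and Fritz 2019]). Fix the switches in $P_0$. Then $A=1$ depends only on $P_2$, and $A=2$ only on $P_1$. These events are disjoint, so one of them is empty. Hence $A=0$, which does not depend on $P_0$, depends on only one block. So 0 is adjacent to at most one other value. The same holds for 1 and 2, contradicting connectivity. ∎

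## 5 DETECTING THE SIZE OF THE SCALE

Along a chain of relays, collisions can multiply. Forcing them to do so uses up degrees of plausibility, so a long chain can measure how many degrees there are.

**Theorem 5.1:** *For every $N\ge1$ there is a network that is universal for $R_M$ iff $M\le N$. It is not universal for Rank.*

**Proof:** For $N=1$, use Theorem 4.5. For $N\ge2$, let $f=\binom{2N-2}{N-1}$ and $r=2N-1$, and take $H(1,r,3,2f+1,2^r)$. Note that

$$2f+1<3f\le\binom{2N}{N}\le2^r.\tag{3}$$

By Proposition 2.3(c), it suffices to treat $R_N$ and $R_{N+1}$.

Let $\mu$ be an $R_N$-measure. Choose its relay tables to give the increase in rank from $\mu(x,h)$ to $\mu(x,hb)$, except that an increase from below $N$ to exactly $N$ is recorded as $N$. Choose them arbitrarily if $\mu(x,h)=\infty$. Values with $\mu(x)=\infty$ may be discarded. Fix $x_0$ of rank 0, and use Lemma 4.3 at every past.

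Consider a past $h$ along which $x$ and $x_0$ collide, and which has two colliding continuations. Since $N$ and $\infty$ are idempotent, both entries in Lemma 4.3(b) lie in $\{1,\dots,N-1\}$. Thus one continuation increases the rank $\mu(x,h)$, the other increases $\mu(x_0,h)$, and both increased ranks are at most $N-1$.

Encode each history in $\mathrm{Col}(x,x_0)$ by the binary word that records which rank increased at each such branching. These words form a prefix-free set, and each has at most $N-1$ copies of either letter. Extending each to a word with exactly $N-1$ copies of both letters is injective. So $|\mathrm{Col}(x,x_0)|\le f$, and Lemma 3.4 applies with $D=1$.

In $R_{N+1}$, let the source and the relays be binary. Take the indexed test in which the rank of $(x,h)$ is the number of entries of $h$ that differ from $x$, capped at $N+1$. Suppose that it is represented.

At every past, the two source values collide somewhere. Indeed, source value 0 can output both bits, so it can output different bits at some close vectors $g,g'$. Any output of source value 1 at $g$ is then a collision.

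At a past with at most $N-1$ zeros and at most $N-1$ ones, the next step cannot reach the cap. The protocol there must realize $\pi_0(1)=\pi_1(0)=1$, where 1 denotes the rank. By Lemma 4.4, both bits are collisions. So every word that stops on first reaching $N$ zeros or $N$ ones extends to a history in $\mathrm{Col}(0,1)$. There are $\binom{2N}{N}$ such words, none a prefix of another. Since 0 and 1 must be adjacent, this contradicts (2) and (3). ∎

The networks just used are universal for all ordinal calculi. To separate those, we use two coins instead of three.

**Lemma 5.2:** *Let $K$ be ordinal, with at least $3m+2$ plausibility values. If $H=H(n,3m,2,s,2^{3mn})$ is $K$-equivalent to $\bar H$, then $s^2\ge(m+1)^n$.*

**Proof:** Choose $\top=\lambda_0>\dots>\lambda_{3m}>\bot$. Let $A$ range over the integers mod 3, all with plausibility $\top$, and let the relays be binary. At the $j$th relay of each chain, set $\pi_{j+1}(1)=\pi_{j+2}(0)=\lambda_j$ for every past, and set all other entries to $\top$. Complete this to an indexed test, and represent it in $H$. Some value $x$ is adjacent to both $x+1$ and $x+2$. We count the collisions of these two pairs in one chain.

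First, at every past, the two pairs collide at a common bit. Otherwise, for each bit $b$, some $y_b\ne x$ does not collide with $x$ at $b$. Choose a vector $g^b$ at which $y_b$ can output $b$. The vector $(g^0_1,g^1_2)$ is close to both $g^0$ and $g^1$, so $x$ can output neither bit there. This is impossible.

Second, if $j\equiv x \pmod 3$, then at every past of the $j$th relay, $x$ collides with $x+1$ at 0 and with $x+2$ at 1. To see this, note that every pair of a source value and a past has plausibility at least $\lambda_{j-1}$. So the protocol realizes $\pi_x(0)\ge\lambda_{j-1}$ and $\pi_{x+1}(1)=\lambda_j$. Thus $x$ can output 0 at a vector of weight at least $\lambda_{j-1}$. At that vector, the table for $x+1$ cannot give $\top$ to 1, so it gives $\top$ to 0. The other pair is symmetric.

By the first fact, every colliding past has a colliding continuation, and at each length some past is colliding for both pairs. By the two facts together, at $m$ of the relays that common past has at least three colliding continuations, counted over the two pairs. So the final counts $a,a'\ge1$ satisfy $a+a'\ge m+2$, whence $aa'\ge m+1$. Multiply over the chains and apply (2). ∎

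On a fixed finite scale, the number of collisions can be bounded independently of the length of the chains. We use a tree in place of a star.

**Lemma 5.3:** *Let $r\ge2$, $f=4^{kn}$ and $D=6kn2^r$. If $s\ge2D(f+1)$, then $H=H(n,r,2,s,t)$ is $L_k$-equivalent to $\bar H$.*

**Proof:** Take tables for $\bar H$. For a past $h$ in some chain, let $m_x(h)$ be the minimum of the table entries for $x$ along $h$, with $m_x(\emptyset)=\top$. If $m_x(h)\ne\bot$, replace each entry $\pi_x(b)\ge m_x(h)$ at $h$ by $\top$. This does not change the measure, and now $b\notin T_x$ implies $m_x(hb)<m_x(h)$.

*The protocols.* We build a tree in which the children of each value $y$ form at most two *broods*. The value $y$ has two *policies* $\sigma_1,\sigma_2$, one for each brood; a policy picks an element of $T_y$ at every past of every chain. An edge is *live* at $h$ if its ends collide along $h$. At $h$, use the calling protocol with these defaults:

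1. If the edge from $y$ to its parent is live, $y$ copies the parent's default if that is fixed and lies in $T_y$. Otherwise it takes the least element of $T_y$, in a fixed order.
2. If rule 1 does not apply and $|T_y|\ge3$, then $y$ dodges.
3. Otherwise $y$ uses $\sigma_1(h)$ if some edge to its first brood is live, and $\sigma_2(h)$ if none is.

This is a recursion on the length of $h$ and, for each $h$, down the tree. By Lemma 3.5, a live edge has at most two live continuations.

Call a child $x$ in brood $i$ of $y$ *content* if $\sigma_i(h)\in T_x$ whenever its edge is live at $h$, $y$ uses $\sigma_i$ there, and $T_x\cap T_y\ne\emptyset$.

*Building a tree of content children.* Choose broods from the top down, the first before the second. Later choices do not change where an existing edge is live. Whether a candidate $x$ would be content in a new brood depends on its policy, but not on its other members.

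Choose that policy uniformly at random, exposing its values in order of the length of the past. The edge to $x$ is live at fewer than $n2^r$ pasts. Since $|T_y|\le2$ under rule 3, each requirement is met with conditional probability at least $1/2$. So $x$ is content with probability at least $\epsilon=2^{-n2^r}$. Hence any nonempty set of unplaced values has at least an $\epsilon$-fraction that can form a content brood.

Process the at most $k$ classes of equal $\mu(x)$ in decreasing order. The first value of the first class is the root. The first value of each later class becomes the only child of a leaf in the preceding class. Within a class, proceed breadth first, giving each value two such broods as long as unplaced values remain.

Let $Q$ be the size of the class without its first value. If $Q\le\epsilon^{-3}$, the binary branching bounds the depth of the class by $3n2^r+1$. Otherwise the first value has at least $\epsilon Q$ children. After these have been processed, the number of unplaced values is at most

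$$Q(1-\epsilon)^{\epsilon Q}\le Qe^{-Q^{1/3}}<1,$$

since $Q>2^{12}$. So the class has depth at most 2. The whole tree therefore has depth at most $D$.

*Counting collisions.* Let the edge from $y$ to its child $x$ be live at $h$, with two live continuations. Then both have fixed defaults, $u_y\ne u_x$, and these are the continuations. By rule 1, $u_y\notin T_x$, so $m_x$ drops on the continuation $u_y$. On the continuation $u_x$, either $m_y$ drops or $u_x\in T_y$. In the latter case, since $x$ is content, $y$ is not using the policy of $x$'s brood. There are two possibilities.

- Rule 1 applies to $y$. Its edge to its parent can then collide at $u_x\neq u_y$ only if $u_x$ is the parent's fixed default. But $y$ would have copied that default. So this edge is live at $h$ and not at $hu_x$.
- The value $x$ is in the second brood and $y$ uses $\sigma_1$. A live child in the first brood can collide with $y$ at $u_x$ only if its own default is $u_x\in T_y$. Being content, it would have copied $u_y$ instead. So the first brood has a live edge at $h$ and none at $hu_x$.

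Along a live path, each of these two events occurs at most once, and each of $m_x,m_y$ drops at most $k-2$ times. So the path has at most $2k-2$ branchings. Each chain therefore contributes a factor of at most $4^k$, and $|\mathrm{Col}(x,y)|\le f$. Lemma 3.4 completes the proof. ∎

**Theorem 5.4:** *For every $k\ge2$ there is a network $H$ that is equivalent to the fully observed dag $\bar H$ in $L_2,\dots,L_k$, but in no ordinal calculus with at least $6\cdot16^k+2$ plausibility values. In particular, they are not equivalent in Min.*

**Proof:** Let $m=2\cdot16^k$ and $r=3m$. Take $f$ and $D$ as in Lemma 5.3, and put $s=2D(f+1)$. Then $s^2\le16D^2f^2$, while $m^n=2^nf^2$. Since $D$ is linear in $n$, we can choose $n$ with $s^2<m^n$. This also gives $s<2^{rn}$. Apply Lemmas 5.2 and 5.3, and Proposition 2.3(c), to $H(n,r,2,s,2^{rn})$. ∎

Let $E(K)$ be the set of $K$-equivalent pairs of networks. Proposition 2.3 and the four theorems give the following picture.

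**Corollary 5.5:** *We have*

$$E(\mathrm{Pr})\subsetneq E(\mathrm{Prod})\subsetneq E(\mathrm{Min})\subsetneq E(L_k)\quad\text{for every }k\ge2,$$

$$E(\mathrm{Rank})\subsetneq\dots\subsetneq E(R_3)\subsetneq E(R_2)\subsetneq E(R_1).$$

*Infinitely many of the sets $E(L_k)$ are distinct, and $E(\mathrm{Rank})$ differs from both $E(\mathrm{Pr})$ and $E(\mathrm{Min})$.*

## 6 CONCLUSION

Equivalence of fully observed dags is the same in all the calculi considered here. Once variables are hidden, it detects whether addition is max, whether multiplication is then min, and where ranks are capped. So a hidden variable that can be eliminated in one calculus may be indispensable in another. In particular, no qualitative calculus, however many degrees it has, is a safe substitute for probability in deciding equivalence.

Three questions are left open. We have not separated integer ranks from real ranks, that is, Rank from Prod. We have not shown that $L_k$ and $L_{k+1}$ differ for every $k$. And we have not treated partially ordered calculi, such as Halpern's representation of sets of probability measures.
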